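# Extended L-ensembles: a direct proof of the equivalence with Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tremblay, Barthelmé, Usevich and Amblard proved that the determinantal point processes (DPPs) on a finite set are exactly the extended L-ensembles, whose likelihoods are determinants of saddle-point matrices. Their proof goes through a generalised Cauchy-Binet formula and a mixture of projection DPPs.

We give a short proof that needs neither. One block factorisation yields the sign of the weights, their sum and all inclusion probabilities. Both directions of the equivalence then reduce to checking the same matrix equation. We also show that the generalised Cauchy-Binet formula is an instance of the ordinary one.

## Introduction

A random subset $\mathcal X$ of a finite set can be described by its inclusion probabilities or by its likelihood. For a determinantal point process [10], the inclusion probabilities are the principal minors of a matrix $K$. For an L-ensemble, the likelihood is proportional to the principal minors of a matrix $L$. The two descriptions agree when

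$$(I+L)(I-K)=I.$$

If $1$ is an eigenvalue of $K$, no $L$ solves this equation. Tremblay, Barthelmé, Usevich and Amblard [11] (see also [1]) overcame this by bordering $L$ with an $n\times p$ matrix $V$:

$$\mathbf P(\mathcal X=X)\propto(-1)^p\det\begin{pmatrix}L_X&V_{X,:}\\ (V_{X,:})^\top&0\end{pmatrix}.$$

Their main result [11, Theorems 2.9 and 2.10] is that these *extended L-ensembles* are exactly the DPPs, with explicit formulas in both directions.

We show that this result takes little more work than the classical one. Let $\Pi$ be the orthogonal projector onto the vectors orthogonal to the columns of $V$. The two descriptions now agree when

$$(I+\Pi L)(I-K)=\Pi. \tag{1}$$

To see this, we sum the likelihood over all supersets of a given set *before* doing anything to the border. The sum is a single saddle-point determinant with the full matrix $V$ as its border. One factorisation removes that border, and the usual calculation for L-ensembles [9, Theorems 2.1 and 2.2] finishes the proof.

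### Structure of the paper

Section 1 proves two determinant lemmas and fixes the definitions. Section 2 reviews the existing approaches and proves the equivalence. Section 3, which the equivalence does not depend on, treats the generalised Cauchy-Binet formula. Section 4 removes the assumption that $L$ is symmetric.

## 1. Definitions and background

All matrices are real, and $\Omega=\{1,\dots,n\}$. The submatrix of $M$ with rows $X$ and columns $Y$ is written $M_{X,Y}$. A colon selects all indices, and $M_X=M_{X,X}$. The diagonal matrix $E_A$ has ones at the indices in $A$ and zeros elsewhere. We write $\operatorname{orth}V=\ker V^\top$, and $\dagger$ for the Moore-Penrose inverse. Empty determinants equal $1$.

### 1.1. Some determinant lemmas

For a square matrix $H$ and a matrix $V$ with as many rows and $p\ge0$ columns, put

$$\Delta(H,V)=(-1)^p\det\begin{pmatrix}H&V\\ V^\top&0\end{pmatrix}.$$

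The first lemma is the usual expansion in principal minors [9, Theorem 2.1], written for a bordered matrix.

**Lemma 1.1.** *For all $L\in\mathbb R^{n\times n}$, $V\in\mathbb R^{n\times p}$ and $A\subseteq\Omega$,*

$$\sum_{A\subseteq X\subseteq\Omega}\Delta(L_X,V_{X,:})=\Delta(I+L-E_A,\,V).$$

*Proof.* The bordered matrix on the right is obtained from that of $(L,V)$ by adding the unit vector $e_j$ to column $j$, for each $j\in\Omega\setminus A$. Expand the determinant by linearity in these columns. Choosing $e_j$ deletes row and column $j$. Choosing it exactly for $j\in\Omega\setminus X$ therefore gives the term indexed by $X$. ∎

The second lemma removes the border.

**Lemma 1.2.** *Let $V$ have full column rank, and let $\Pi=I-VV^\dagger$ be the orthogonal projector onto $\operatorname{orth}V$. For every square matrix $B$ of matching size,*

$$\Delta(I+B,V)=\det(V^\top V)\det(I+\Pi B)=\det(V^\top V)\det(I+\Pi B\Pi).$$

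*Proof.* Since $\Pi+VV^\dagger=I$ and $V^\top\Pi=0$,

$$\begin{pmatrix}I+B&V\\ V^\top&0\end{pmatrix}=\begin{pmatrix}I&V\\ V^\top&0\end{pmatrix}\begin{pmatrix}I+\Pi B&0\\ V^\dagger B&I\end{pmatrix}. \tag{2}$$

In the first factor, subtracting $V^\top$ times the top block row from the bottom one shows that the determinant is $(-1)^p\det(V^\top V)$. The second factor is block triangular. This proves the first equality. The second is $\det(I+MN)=\det(I+NM)$ with $M=\Pi$ and $N=\Pi B$. ∎

**Remark 1.3.** This linear algebra is classical. Lemma 1.2 is a basis-free form of [2, Lemma 3.10], which is also used in [11]. Dividing by the first factor in (2) is known in numerical analysis as constraint preconditioning [3, 7].

### 1.2. Determinantal processes

**Definition 1.4.** Let $K$ be symmetric with $0\preceq K\preceq I$. A random subset $\mathcal X$ of $\Omega$ is a *DPP with marginal kernel $K$* if $\mathbf P(A\subseteq\mathcal X)=\det K_A$ for every $A\subseteq\Omega$.

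**Remark 1.5.** Inclusion probabilities determine the law of any random subset of $\Omega$. This follows by downward induction on $|A|$ from

$$\mathbf P(\mathcal X=A)=\mathbf P(A\subseteq\mathcal X)-\sum_{X\supsetneq A}\mathbf P(\mathcal X=X).$$

### 1.3. Nonnegative Pairs and extended L-ensembles

The next two definitions come from [11].

**Definition 1.6.** A *Nonnegative Pair* (NNP) $(L;V)$ consists of a symmetric $L\in\mathbb R^{n\times n}$ and a matrix $V\in\mathbb R^{n\times p}$ of rank $p$, with $0\le p\le n$, such that $x^\top Lx\ge0$ for all $x\in\operatorname{orth}V$.

Given such a pair, $Q$ denotes a matrix whose columns are an orthonormal basis of the column space of $V$. We set

$$\Pi=I-QQ^\top=I-VV^\dagger,\qquad \widetilde L=\Pi L\Pi.$$

The condition on $L$ says that $\widetilde L\succeq0$.

**Definition 1.7.** The *extended L-ensemble* based on an NNP $(L;V)$ has the law $\mathbf P(\mathcal X=X)=w(X)/Z$, where

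$$w(X)=\Delta(L_X,V_{X,:}),\qquad Z=\sum_{X\subseteq\Omega}w(X).$$

We check below that this is a probability distribution.

## 2. Extended L-ensembles and DPPs: a direct proof

We know of three routes to the equivalence from the existing literature.

i/ The proof in [11] starts from two saddle-point lemmas of [2] and shows that $L$ may be replaced by $\widetilde L$ in every weight. It then derives a generalised Cauchy-Binet formula, and from it a mixture of projection DPPs. The inclusion probabilities of the mixture follow from the known kernel of a projection DPP and two further uses of Cauchy-Binet.

ii/ One may take a limit of ordinary L-ensembles, as in [11, Section 4 and Appendix C]. Turning this into an independent proof requires the theorem for L-ensembles, the leading asymptotic term of each weight, and the expansion of a block inverse.

iii/ The closest route goes through the conditional L-ensembles of Borodin and Rains [5], a class that already contains every finite DPP [4, Section 5]. An extended L-ensemble has this form, with the $p$ border indices forced to be present. The argument of [5, Proposition 1.2], based on Jacobi's complementary minor identity and inclusion-exclusion, expresses $I-K$ as a block of the inverse of a saddle-point matrix. One must still prove that the weights are nonnegative, show that the inverse exists, and compute the block.

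The proof below uses no mixture, limit, complementary minor or block inverse. It does not assume the result for L-ensembles or for projection DPPs.

### 2.1. Sign of the weights

As in [11, Lemma 2.6], the sign can be read off once the border is removed.

**Lemma 2.1.** *For an NNP, $w(X)\ge0$ for all $X\subseteq\Omega$.*

*Proof.* Put $W=V_{X,:}$. If $\operatorname{rank}W<p$, the last $p$ columns of the bordered matrix are dependent, so $w(X)=0$. Otherwise, let $P$ be the orthogonal projector onto $\operatorname{orth}W$. A vector of $\operatorname{orth}W$ padded with zeros lies in $\operatorname{orth}V$, so $PL_XP\succeq0$. Lemma 1.2 with $B=L_X-I$ gives

$$w(X)=\det(W^\top W)\det\big((I-P)+PL_XP\big)\ge0.\qquad∎$$

### 2.2. Normalisation and inclusion probabilities

**Proposition 2.2.** *For an NNP, $Z=\det(V^\top V)\det(I+\widetilde L)>0$. If a matrix $K$ satisfies (1), then the extended L-ensemble satisfies $\mathbf P(A\subseteq\mathcal X)=\det K_A$ for all $A\subseteq\Omega$.*

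*Proof.* Lemma 1.1, followed by Lemma 1.2 with $B=L-E_A$, gives

$$\sum_{X\supseteq A}w(X)=\det(V^\top V)\det(I+\Pi L-\Pi E_A). \tag{3}$$

Taking $A=\varnothing$, we get

$$Z=\det(V^\top V)\det(I+\Pi L)=\det(V^\top V)\det(I+\widetilde L)>0.$$

By (1),

$$I+\Pi L-\Pi E_A=(I+\Pi L)\big(I-(I-K)E_A\big).$$

The last factor has the columns of $K$ at the indices in $A$ and the columns of $I$ elsewhere, so its determinant is $\det K_A$. Hence (3) equals $Z\det K_A$. ∎

### 2.3. The equivalence

It remains to check (1) in each direction.

**Theorem 2.3** ([11, Theorem 2.9]). *The extended L-ensemble based on any NNP $(L;V)$ is a DPP, with marginal kernel*

$$K=QQ^\top+\widetilde L(I+\widetilde L)^{-1}.$$

*Proof.* Since $\Pi\widetilde L=\widetilde L\Pi=\widetilde L$, we have

$$I-K=\Pi-\Pi\widetilde L(I+\widetilde L)^{-1}=\Pi(I+\widetilde L)^{-1}$$

and

$$(I+\Pi L)\Pi=\Pi+\widetilde L=\Pi(I+\widetilde L).$$

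Together these give (1). As $\Pi$ commutes with $\widetilde L$, we also have $I-K=\Pi(I+\widetilde L)^{-1}\Pi$, so $K$ is symmetric and $0\preceq K\preceq I$. Proposition 2.2 applies. ∎

**Theorem 2.4** ([11, Theorem 2.10]). *Let $K$ be symmetric with $0\preceq K\preceq I$. Put $L=K(I-K)^\dagger$, and let the columns of $V$ be an orthonormal basis of $\ker(I-K)$. Then $(L;V)$ is an NNP, and the DPP with marginal kernel $K$ is the extended L-ensemble based on it.*

*Proof.* Let $u$ range over an orthonormal eigenbasis of $K$, with $Ku=\mu u$.

- If $\mu=1$, then $Lu=0$ and $\Pi u=0$. Both sides of (1) send $u$ to $0$.
- If $\mu<1$, then $Lu=\frac{\mu}{1-\mu}u$ and $\Pi u=u$. Both sides of (1) send $u$ to $u$, because $\big(1+\frac{\mu}{1-\mu}\big)(1-\mu)=1$.

Thus $L$ is symmetric positive semi-definite, $(L;V)$ is an NNP, and (1) holds. By Proposition 2.2 the extended L-ensemble has inclusion probabilities $\det K_A$. By Remark 1.5 no other law does. ∎

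This completes the proof of the equivalence. It also shows that a DPP exists for every $0\preceq K\preceq I$. Conditioning on the size gives the fixed-size version.

**Corollary 2.5** ([11, Corollary 2.11]). *In the setting of Theorem 2.4, suppose that the DPP has size $m$ with positive probability. Conditionally on that event, its law is proportional to $w(X)$ on the sets of size $m$.*

**Remark 2.6.** Since $\det(I+\Pi L)>0$, equation (1) has the unique solution

$$K=I-(I+\Pi L)^{-1}\Pi. \tag{4}$$

Thus $I-K$ is the constrained inverse of $I+L$ on $\operatorname{orth}V$, in the sense of Bott and Duffin [6].

**Example.** The matrix $I+L$ itself may be singular, so a Schur complement with respect to it could not replace Lemma 1.2. Take

$$L=\begin{pmatrix}0&-1\\-1&0\end{pmatrix},\qquad V=\begin{pmatrix}1\\1\end{pmatrix}.$$

The sets $\varnothing,\{1\},\{2\},\{1,2\}$ have weights $0,1,1,2$. Here $\Pi L=\Pi$, and (4) gives $K=I-\Pi/2$. Its diagonal entries are $3/4$ and its determinant is $1/2$, in agreement with the weights.

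## 3. The generalised Cauchy-Binet formula

The generalised formula of [11] remains useful, since it underlies the exact sampling algorithm given there. We obtain it from one application of the ordinary Cauchy-Binet formula: for $F\in\mathbb R^{r\times s}$ and $G\in\mathbb R^{s\times r}$ with $r\le s$,

$$\det(FG)=\sum_{|J|=r}\det F_{:,J}\,\det G_{J,:}.$$

Given an NNP, write $\widetilde L=U\Lambda U^\top$, where $U\in\mathbb R^{n\times q}$ has orthonormal columns and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$ holds the nonzero eigenvalues of $\widetilde L$.

**Theorem 3.1** ([11, Theorem 3.1]). *If $|X|=m$ and $p\le m\le p+q$, then*

$$w(X)=\det(V^\top V)\sum_{\substack{Y\subseteq\{1,\dots,q\}\\|Y|=m-p}}\big(\det[\,Q_{X,:}\;\;U_{X,Y}\,]\big)^2\prod_{i\in Y}\lambda_i.$$

*Proof.* By Theorem 2.3, the NNPs $(L;V)$ and $(\widetilde L;Q)$ have the same marginal kernel, hence the same law. Comparing their normalisation constants from Proposition 2.2 gives $w(X)=\det(V^\top V)\,\Delta(\widetilde L_X,Q_{X,:})$. Now apply Cauchy-Binet to

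$$\begin{pmatrix}\widetilde L_X&Q_{X,:}\\ (Q_{X,:})^\top&0\end{pmatrix}=\begin{pmatrix}Q_{X,:}&U_{X,:}&0\\0&0&I_p\end{pmatrix}\begin{pmatrix}0&I_p\\ \Lambda(U_{X,:})^\top&0\\ (Q_{X,:})^\top&0\end{pmatrix}.$$

The set $J$ consists of $m+p$ of the $p+q+p$ inner indices. If it omits one of the last $p$, the left minor has a zero row. If it omits one of the first $p$, the right minor has a zero column. We may therefore assume that $J$ contains both groups, together with a set $Y$ of $m-p$ middle indices.

The left minor is then $d_Y=\det[\,Q_{X,:}\;\;U_{X,Y}\,]$. Exchanging the first $p$ rows of the right minor with its last $p$ rows shows that it equals $(-1)^pd_Y\prod_{i\in Y}\lambda_i$. This sign cancels the one in the definition of $\Delta$. ∎

## 4. To conclude

The equivalence between DPPs and extended L-ensembles rests on multilinearity, the factorisation (2) and the equation (1).

Because Sections 2.1 and 2.2 never diagonalise $L$, they also cover a nonsymmetric $L$ with $x^\top Lx\ge0$ on $\operatorname{orth}V$. Symmetry served there only to fix the signs of $\det(I-P+PL_XP)$ and $\det(I+\widetilde L)$. A real matrix whose quadratic form is nonnegative (respectively, positive definite) has nonnegative (respectively, positive) determinant, since its real eigenvalues have that sign and the others come in conjugate pairs. The weights therefore still define a probability distribution, and its inclusion probabilities are the principal minors of the possibly nonsymmetric matrix (4).
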